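# What a Hidden Layer Is Worth: Periodic Spline and Sine Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many neurons a network with $l$ hidden layers, a periodic activation function and unrestricted weights needs in order to approximate uniformly, within $1/n$, every function of $s$ variables with $r$ bounded derivatives. For a periodic spline of degree $k$, the answer is $n^{s/(r\gamma)+o(1)}$ with $\gamma=2+k+\dots+k^{l-2}$, provided that $l\ge\max(3,s)$ and $r\le k^{l-2}$. The lower bound needs neither proviso. For the sine, $\mathcal O(n^{s/(rl)})$ neurons suffice for all $l,r,s$. We match this bound only under a restriction on the weights, and show that without one, any lower bound $n^{\delta}$ with $\delta>0$ and $l\ge3$ would imply $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbf C$.

## 1 INTRODUCTION

Periodic activation functions entered the quantitative theory of neural networks early [12], and are now in practical use [15]. Mhaskar and Micchelli [12] took the sine as their benchmark: one hidden layer of $\mathcal O(n^{s/r})$ sines approximates within $1/n$ every function of $s$ variables with $r$ bounded derivatives. They derived estimates for other periodic functions, and found that these improve with the smoothness of the activation function. They posed the complexity problem for any number $l$ of hidden layers, but their theorem on periodic functions concerns $l=1$.

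What do further layers contribute? Write the number of neurons as $n^{s/(r\gamma)}$, and call $\gamma$ the exponent. For ReLU and its powers, the exponent is at most 2 at every fixed depth [3]. At the other extreme, there are activation functions for which a fixed number of neurons gives any accuracy [11, 19].

We show that periodic splines lie between these extremes, and determine their exponent when $l\ge\max(3,s)$ and $r\le k^{l-2}$. For the triangle wave and $r=1$ it is exactly $l$. For splines of degree $k\ge2$ it grows like $k^{l-2}$. In this range, each additional layer and each additional degree of smoothness saves a power of $n$, however large the competing network's weights may be. We know of no earlier activation function whose exponent has been determined at all large depths and found to keep increasing.

Section 2 contains the notation, earlier results and two lemmas. The theorem on splines is proved in Section 3. Section 4 treats the sine and other infinitely differentiable periodic functions. Section 5 relates lower bounds for the sine to Valiant's conjecture, and Section 6 records what remains open.

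## 2 NETWORKS WITH SEVERAL HIDDEN LAYERS

Let $l,r,s\ge1$ be integers, and let $\|\cdot\|$ be the uniform norm. The class $W_r^s$ consists of the $C^r$ functions on $[-1,1]^s$ whose partial derivatives of orders $0,\dots,r$ have norms adding up to at most 1.

A *signal of level* 0 is an affine function of the input. A neuron of layer $\mu$ applies $\sigma$ to a signal of level $\mu-1$, and a signal of level $\mu$ is an affine function of the neurons of layer $\mu$. Let $\Pi_{N,l,s,\sigma}$ be the set of signals of level $l$ of networks with at most $N$ neurons in all. Following [12], put

$$\tilde E_{n,l,s,\sigma}:=\min\Big\{N:\ \sup_{f\in W_r^s}\ \inf_{P\in\Pi_{N,l,s,\sigma}}\|f-P\|\le 1/n\Big\}.\tag{2.1}$$

The *exponent* is the supremum of the $\gamma$ for which $\tilde E_{n,l,s,\sigma}=\mathcal O(n^{s/(r\gamma)})$. Positive constants $c,c_0,c_1,\dots$ may depend on $l,r,s$, the activation function, and fixed auxiliary functions and exponents. The value of $c$ may change from line to line.

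A network has $\mathcal O(N^2)$ parameters. Hence methods that choose the parameters continuously in $f$ cannot exceed the exponent 2 [5]. For piecewise polynomials with finitely many pieces on $\mathbf R$, the same limit follows from [3] without continuity, and ReLU attains it [10]. For smooth activation functions, recent work gives the error $\mathcal O(W^{-r/s})$ with $W$ parameters at constant depth [9].

The results closest to ours combine several activation functions. Yarotsky and Zhevnerchuk [20] obtain the error $\exp(-c\sqrt W)$ from ReLU and a periodic function, at growing depth. Shen, Yang and Zhang [14] use ReLU and the floor function, and obtain an exponent of at least a constant times $\sqrt{l/s}$ for $r=1$ and large $l$. Still faster rates are possible if the exponential [6] or the arcsine [19] is available. As in those papers, our weights are large and depend discontinuously on $f$.

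All our constructions reduce to one task. Fix $0<\rho\le1/16$. The *cells* are the cubes $\mathbf j+[-\rho,\rho]^s$, $\mathbf j\in\mathbf Z^s$. An *atom* is a continuous function $\chi$ supported in the central cell, and $\chi^\circ:=\sum_{\mathbf j}\chi(\cdot-\mathbf j)$. A *table of size* $M\ge2$ is a function

$$\sum_{\mathbf j\in\{0,\dots,M-1\}^s}c_{\mathbf j}\,\chi(\mathbf z-\mathbf j),\qquad \mathbf z\in[0,M-1]^s,\quad |c_{\mathbf j}|\le1.\tag{2.2}$$

We use the same name after a substitution $\mathbf z=a\mathbf x+\mathbf b$ that maps $[-1,1]^s$ into $[0,M-1]^s$. Sums of tables are computed by placing networks side by side. Part (b) of the next lemma uses the idea of perturbing a smooth expansion, as in [8].

LEMMA 2.1. *Let $f\in W_r^s$.*

*(a) For $\rho=1/16$ there is a finite set of $C^\infty$ atoms, independent of $f$, such that for all $J\ge 0$,*
$$\Big\|f-\sum_{\mu=0}^J2^{-\mu r}g_\mu\Big\|\le c2^{-Jr},$$
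*where $g_\mu$ is a sum of at most $c$ tables of size at most $c2^\mu$.*

*(b) Let $\chi\in W^{r,\infty}(\mathbf R^s)$ be an atom with $\int\chi\ne0$ whose derivatives of order $r$ are Riemann integrable. Let $\tau>0$ and $n\ge2$. Then $f$ is within $1/n$ of a sum of at most $c\log n$ tables with atom $\chi$ and size at most $cn^{1/r+\tau}$.*

*Proof.* Fix $\omega\in C^\infty$, compactly supported in $(-1,1)^s$, whose integer translates sum to 1. Let $T_{\mathbf y}g$ be the Taylor polynomial of degree $r-1$ at $\mathbf y$. For an integer $H\ge1$, put
$$U_Hg:=\sum_{|\mathbf j|_\infty\le H}\omega(H\cdot-\mathbf j)\,T_{\mathbf j/H}g,\qquad \|g\|_{(H)}:=\max_{|\alpha|\le r}H^{-|\alpha|}\|D^\alpha g\|.$$
The formulas of Taylor and Leibniz give, for $g\in W^{r,\infty}$ on the cube,
$$\|g-U_Hg\|_{(H)}\le cH^{-r}\max_{|\alpha|=r}\|D^\alpha g\|.\tag{2.3}$$

(a) With $\mathbf u=2H\mathbf x-\mathbf j$, we have
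$$U_{2H}f-U_Hf=\sum_{\mathbf j,\mathbf j'}\omega(\mathbf u)\,\omega\Big(\frac{\mathbf u+\mathbf j-2\mathbf j'}2\Big)\big(T_{\mathbf j/(2H)}f-T_{\mathbf j'/H}f\big).$$
Only terms with $|\mathbf j-2\mathbf j'|_\infty\le2$ occur. In each, the last factor is a polynomial in $\mathbf u$ of degree less than $r$ with coefficients $\mathcal O(H^{-r})$. So the sum is a combination, with such coefficients, of the integer translates of finitely many fixed smooth functions supported in $[-1,1]^s$. The same is true of $U_1f$. Sorting $\mathbf j$ modulo 16 produces tables. Now telescope over $H=1,2,4,\dots$ and use (2.3).

(b) Fix an integer $\Lambda\ge2$ and put $\omega_\alpha(\mathbf u):=\mathbf u^\alpha\omega(\mathbf u)$ for $|\alpha|<r$. Then $U_{\Lambda H}g$ is a combination of the functions $\omega_\alpha(\Lambda H\cdot-\mathbf j)$ with coefficients bounded by $\|g\|_{(H)}$.

As the integer $m$ tends to infinity, the convolution of $\omega_\alpha$ with $m^s\chi(m\,\cdot)/\int\chi$ tends to $\omega_\alpha$ in $C^r$. By Riemann integrability, the Riemann sums for this convolution converge to it in $W^{r,\infty}$. Hence some finite combination $\tilde\omega_\alpha$ of translates of $\chi(m\,\cdot)$ is supported in $[-1,1]^s$ and is within $\Lambda^{-r}$ of $\omega_\alpha$ in $W^{r,\infty}$.

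Define $\tilde U_{\Lambda H}g$ by substituting $\tilde\omega_\alpha$ for $\omega_\alpha$. This is $\|g\|_{(H)}$ times a sum of at most $c$ tables of size at most $cH$, where $c$ depends on $\Lambda$. By (2.3) and bounded overlap,
$$\|g-\tilde U_{\Lambda H}g\|_{(\Lambda H)}\le c_1\Lambda^{-r}\|g\|_{(H)},$$
with $c_1$ independent of $\Lambda$. Choose $\Lambda$ so that $c_1\Lambda^{-r}\le\Lambda^{-1/(1/r+\tau)}$. Start with $g=f$ and $H=1$, and apply the estimate to the successive remainders until $H\ge n^{1/r+\tau}$. ∎

The second lemma is a form of bit extraction [3, 14, 20].

LEMMA 2.2. *Let $q\ge2$ be an integer, and let $Y_t=m_t/q^{t+1}$, $0\le t<B$, with integers $m_t\equiv1\pmod q$. For any reals $\alpha_t$ there is an integer $0\le\theta<q^B$ such that each $\theta Y_t$ is within $1/q$ of $\alpha_t$ modulo 1.*

*Proof.* Write $\theta=\sum_t\theta_tq^t$ in base $q$. Modulo 1, the digits above $\theta_t$ contribute nothing to $\theta Y_t$, and $\theta_t$ contributes $\theta_t/q$. Choose $\theta_0,\theta_1,\dots$ in turn. ∎

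We use $Y_t=q^{-t-1}$, and also
$$Y_t=2\cos((t+1)\lambda),\qquad \lambda:=\arccos(1/(2q)).\tag{2.4}$$
The latter qualifies because it is a monic integer polynomial of degree $t+1$ in $2\cos\lambda=1/q$.

Finally, let $\phi$ be continuous, periodic and nonconstant. We scale its period to 1. In proving upper bounds we may assume $\hat\phi(1)\ne0$: if $\hat\phi(e)\ne0$ with $e\ge1$, replace $\phi(x)$ by $\sum_{a=0}^{e-1}\phi((x+a)/e)$. As in the approach of [12], exponentials are then approximated by the equally spaced Riemann sums for
$$e^{2\pi ix}=\frac1{\hat\phi(1)}\int_0^1\phi(x-u)e^{2\pi iu}\,du.\tag{2.5}$$
These sums converge uniformly. They converge in $C^1$ if $\phi\in C^1$, and faster than any power of the number of terms if $\phi\in C^\infty$.

## 3 A THEOREM ON PERIODIC SPLINES

A *periodic spline of degree* $k\ge1$ is a nonconstant periodic $C^{k-1}$ function with finitely many polynomial pieces per period, each of degree at most $k$. Examples are the triangle wave and its successive periodic primitives. Put
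$$\gamma_{k,l}:=1+\sum_{\mu=0}^{l-2}k^\mu .$$
Thus $\gamma_{k,1}=1$, $\gamma_{k,2}=2$ and $\gamma_{1,l}=l$.

THEOREM 3.1. *Let $\phi$ be a periodic spline of degree $k$, and let $\gamma=\gamma_{k,l}$.*

*(a) For all $l,r,s\ge1$ and all sufficiently large $n$,*
$$\tilde E_{n,l,s,\phi}\ge c\,(n^{s/r}/\log n)^{1/\gamma}.$$

*(b) Suppose that $l\ge3$, $r\le k^{l-2}$ and $s\le\gamma_{k,l-1}+1$. Then for every $\tau>0$,*
$$\tilde E_{n,l,s,\phi}=\mathcal O(n^{s/(r\gamma)+\tau}).$$

The condition on $s$ holds whenever $s\le l$. Under the hypotheses of (b), the exponent is exactly $\gamma_{k,l}$, and by (a) no smaller depth attains it.

The proof of (a) partitions the networks layer by layer, as in [3]. That argument does not apply directly, since $\phi$ has infinitely many pieces. We overcome this by expressing all signals in terms of integer-valued functions and reducing the coefficients modulo 1. Related counts for generalized polynomials appear in [1]. We use the following standard consequence of Warren's theorem [18]: $m$ real polynomials of degree at most $d$ in $P$ variables take at most $(Cdm)^P$ sign vectors, where zero counts as a sign and $C$ is absolute.

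*Proof of Theorem 3.1(a).* Let $X=\{0,\dots,M-1\}^s$ with $M\ge2$. For a suitable $c_0$, all the functions
$$c_0M^{-r}\sum_{\mathbf j\in X}\pm\,\omega(M\mathbf x-\mathbf j)\tag{3.1}$$
belong to $W_r^s$. Choose $M\asymp n^{1/r}$ with $1/n<c_0M^{-r}$. If $N$ neurons suffice in (2.1), then the networks take all $2^{M^s}$ sign vectors at the points $\mathbf j/M$. We regard signals as functions of $\mathbf j\in X$, and pad each layer to $N$ neurons.

Let $e_0=0$ and $e_{\mu+1}=1+ke_\mu$, so that $\gamma=1+e_{l-1}$. We claim that, for $0\le\mu\le l-1$, the networks can be divided into at most $(NM)^{cN^\gamma}$ classes with the following property. For each class there are $R\le cN^{e_\mu}$ *integer-valued* functions $v_1,\dots,v_R$ on $X$, bounded by $(NM)^c$, whose real span contains all signals of level $\mu$ of all networks in the class.

For $\mu=0$, take $1,j_1,\dots,j_s$. Suppose the claim holds for $\mu$, and fix a class. Write the argument of a neuron of layer $\mu+1$ as $\sum\theta_av_a$. Since the $v_a$ take integer values, we may reduce each $\theta_a$ to $[0,1)$ without changing the neuron on $X$. Then $u:=\sum\theta_av_a$ is bounded by $(NM)^c$.

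Divide $[0,1)$ into finitely many half-open intervals $I$ on which $\phi$ is a polynomial $\phi_I$. The *pattern* of the neuron consists of the function $\lfloor u\rfloor$ and the indicators $\mathbf 1_I$ of the sets $\{u-\lfloor u\rfloor\in I\}$. It is determined by the signs of at most $(NM)^c$ affine functions of $(\theta_a)$. The whole layer therefore has at most $(NM)^{cNR}\le(NM)^{cN^\gamma}$ patterns. Subdivide the class according to these.

Once its pattern is fixed, the neuron equals
$$\sum_I\mathbf 1_I\cdot\phi_I\Big(\sum_a\theta_av_a-\lfloor u\rfloor\Big).\tag{3.2}$$
This lies in the span of the products of the $\mathbf 1_I$ with the monomials of degree at most $k$ in $v_1,\dots,v_R,\lfloor u\rfloor$. For the whole layer, including the constant, we obtain at most $cNR^k$ integer-valued functions bounded by $(NM)^c$. This proves the claim.

Now take $\mu=l-1$ and fix the patterns of the last layer in the same way. By (3.2), the output at each point of $X$ is a polynomial of degree at most $k+1$ in the $NR$ reduced coefficients and the $N+1$ output coefficients. A final application of Warren's bound gives
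$$2^{M^s}\le(NM)^{cN^\gamma}.$$
If $N\ge M^s$, then (a) is immediate. Otherwise $\log(NM)\le c\log n$, and (a) follows. ∎

The proof suggests what a matching network must do. In passing from $R$ to $NR^k$, a layer should multiply $k$ earlier signals by one another and by an arbitrary function of a new $N$-valued digit. We now build such layers.

The derivative $\Phi:=\phi^{(k)}$ is a nonconstant step function, whose jump points we call *knots*. The *gate*
$$G(u;v_1,\dots,v_k):=h^{-k}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\phi\Big(u+h\sum_{\nu\in S}v_\nu\Big)\tag{3.3}$$
uses $2^k$ neurons in one layer. It vanishes whenever some $v_\nu$ vanishes. If $u$ stays away from the knots and the $v_\nu$ are bounded, then for small $h$ it is *exactly* $\Phi(u)v_1\cdots v_k$. We choose the steps $h$ layer by layer.

Fix a point $u_0$, not a knot, with $\Phi(u_0)\ne0$. Gates with $u=u_0$ copy a bounded signal $v$, or compute any polynomial of degree at most $k$ in it. At a knot $\xi$, the function $\phi(\xi+hv)$ is such a polynomial plus a nonzero multiple of $v_+^k$. So one layer also computes $v_+^k$ exactly, with boundedly many neurons.

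Let $m$ be the number of knots per period. Fix $\rho\le\min(1/16,1/(4m^2))$ so small that $[u_0-2\rho,u_0+2\rho]$ contains no knot.

LEMMA 3.2. *For every sufficiently large prime $p$ there are $mp$ affine functions $u_1,\dots,u_{mp}$, staying away from the knots on $\mathbf Z+[-\rho,\rho]$, with the following property. For every $p$-periodic real sequence $a$, there are reals $A_0,\dots,A_{mp}$ such that*
$$a(j)=A_0+\sum_\nu A_\nu\Phi(u_\nu(y))\qquad\text{whenever } j\in\mathbf Z,\ |y-j|\le\rho.$$

*Proof.* Choose $x_0$ so that $x_0+p^{-1}\mathbf Z$ is at distance at least $1/(2mp)$ from the knots, and put $\Psi(j):=\Phi(x_0+j/p)$. Take the functions
$$u(y)=x_0+e(y-j')/p,\qquad 1\le e\le m,\quad 0\le j'<p.$$
If $|y-j|\le\rho$, then $u(y)$ is within $1/(4mp)$ of $u(j)$. Hence $\Phi(u(y))=\Psi(e(j-j'))$.

For large $p$, the function $\Psi(j+1)-\Psi(j)$ on $\mathbf Z/p\mathbf Z$ is nonzero and is supported on at most $m$ points. The supports of a nonzero function on this group and of its Fourier transform have total size at least $p+1$ [16]. So $\hat\Psi$ has at most $m-1$ zeros.

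The translates of $j\mapsto\Psi(ej)$ span the characters of all frequencies $\nu$ with $\hat\Psi(\nu/e)\ne0$. If $\nu\ne0$ and $p>m$, the $m$ residues $\nu/e$ are distinct, so one of them is not a zero. Thus we obtain every nonconstant character. Take real parts. ∎

*Proof of Theorem 3.1(b).*

**The atom.** Let $\zeta$ be a sufficiently fine Riemann sum for (2.5). If $k=1$, put $w_0=\operatorname{Re}\zeta$. Its maximum is attained only in $\mathbf Z+(-\rho,\rho)$.

If $k\ge2$, then $\zeta$ is injective on $\mathbf R/\mathbf Z$ and $\zeta'$ has no zeros. Put $w_0=\operatorname{Re}(e^{i\vartheta}\zeta)$. For all but countably many $\vartheta$ it has a unique maximum point modulo 1, since a planar convex body has only countably many edges. For all but finitely many $\vartheta\in[0,2\pi)$, its derivative vanishes at no breakpoint of $\zeta$. Choose $\vartheta$ with both properties and translate the maximum point to 0. Then $w_0$ is a polynomial near 0.

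In both cases put
$$w(\mathbf z):=\epsilon+\sum_{\nu=1}^s\big(w_0(z_\nu)-\max w_0\big).$$
For small $\epsilon>0$, the set $\{w\ge0\}$ lies in the interior of the cells. If $k\ge2$, then within each cell $w$ is a polynomial near this set. Hence $\chi^\circ:=(w_+)^{k^{l-2}}$ defines an atom satisfying the hypotheses of Lemma 2.1(b). The function $w$ is a signal of level 1, and $\chi^\circ$ is a signal of level $l-1$, computed with boundedly many neurons.

We shall compute every table of size $M$ with this atom and entries in $\{0,1\}$ exactly, using $\mathcal O(D)$ neurons, where $D:=M^{s/\gamma}$. This suffices. By binary expansion, any table is within $n^{-2}$ of a linear combination of $\mathcal O(\log n)$ such tables, and Lemma 2.1(b) then gives the theorem.

**The digits.** By Bertrand's postulate there are distinct primes $p_1,\dots,p_\gamma$ in $[2^sD,cD]$ to which Lemma 3.2 applies. The hypothesis on $s$ gives
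$$s\lfloor\gamma/s\rfloor\ge\gamma-s+1\ge k^{l-2}.$$
We can therefore assign the first $k^{l-2}$ primes to the coordinates so that coordinate $\nu$ receives $m_\nu\le\gamma/s$ of them. Let $Q_\nu$ be their product, and let $Q$ be the product of the unassigned primes. Put $L_\nu:=\lceil M/Q_\nu\rceil$. Since $D^{m_\nu}\le M$, we have $L_\nu\le2M/D^{m_\nu}$, whence
$$L_1\cdots L_s\le2^sD^{\gamma-k^{l-2}}\le Q.$$

Choose integers $\alpha_\nu$ with $\alpha_\nu Q_\nu\equiv L_1\cdots L_{\nu-1}\pmod Q$, and put $K:=\sum\alpha_\nu j_\nu$. Define the digit $d_\beta\in\{0,\dots,p_\beta-1\}$ of the cell $\mathbf j$ as $j_\nu\bmod p_\beta$ if $p_\beta$ is assigned to $\nu$, and as $K\bmod p_\beta$ otherwise.

These digits determine $\mathbf j\in\{0,\dots,M-1\}^s$. Indeed, if $\mathbf j$ and $\mathbf j'$ have the same digits, then $j_\nu-j'_\nu=Q_\nu b_\nu$ with integers $|b_\nu|<L_\nu$, and $Q$ divides $\sum b_\nu L_1\cdots L_{\nu-1}$. This sum is less than $Q$ in absolute value, so it is zero. It follows successively that $b_1=b_2=\dots=0$.

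Put
$$b:=d_\gamma,\qquad t:=\sum_{\beta<\gamma}d_\beta\,p_1\cdots p_{\beta-1}.$$
Let $\varepsilon(b,t)$ be the table entry of the cell with these values, or 0 if there is no such cell. Let $g$ be the least distance between knots, put $\eta:=g/(p_\gamma+1)$, and fix an integer $q\ge4/\eta$.

**The first $l-1$ layers.** The identities in this step are needed only on the cells. A difference of order $k-1$ of $\phi(u_0+z_\nu)$, with small step, is a fixed nonconstant affine function of $z_\nu-j_\nu$. Combining it with a copy of $z_\nu$ gives $j_\nu$. So $K$ is a signal of level 1, and we copy it to the later levels.

Form a complete $k$-ary tree with $k^{l-1-\mu}$ nodes in layer $\mu$, for $1\le\mu\le l-1$. It has $\gamma-1$ nodes. Label them by $\beta<\gamma$, giving the leaves the first $k^{l-2}$ labels. Node $\beta$ computes
$$q^{-d_\beta p_1\cdots p_{\beta-1}}\times(\text{the product of the values of its children}).$$
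By Lemma 3.2 and (3.3), this takes $\mathcal O(D)$ gates in a single layer. At a leaf we use $y=z_\nu$ and $v_1=\dots=v_k=1$. At any other node we use $y=K$, with the children as $v_1,\dots,v_k$. The root computes $q^{-t}$. Thus $Y:=q^{-t-1}$ is a signal of level $l-1$. By Lemma 3.2, so is $b$.

**The last layer.** Let $\xi$ be a knot at which $\Phi$ jumps by $\Delta$. For $0\le a<p_\gamma$, use Lemma 2.2 to choose $\theta_a$ so that $\theta_aq^{-t-1}$ is within $\eta/4$ of $\eta\,\varepsilon(a,t)$ modulo 1 for every $t$. Put $x_a:=\xi+\eta(b-a-\frac12)$.

On the cells, $x_a$ and $x_a+\theta_aY$ stay away from the knots and lie, modulo 1, within $g$ of $\xi$. They are on opposite sides of $\xi$ exactly when $a=b$ and $\varepsilon(b,t)=1$. Consequently
$$\frac1\Delta\sum_a\big[G(x_a+\theta_aY;\chi^\circ,1,\dots,1)-G(x_a;\chi^\circ,1,\dots,1)\big]$$
equals $\varepsilon(b,t)\chi^\circ$ on the cells. Off the cells it vanishes, whatever the other signals are, because $\chi^\circ=0$ there. So it is the required table, and $\mathcal O(D)$ neurons have been used. ∎

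## 4 SMOOTH PERIODIC ACTIVATION FUNCTIONS

A sine network is analytic, so its signals cannot take different constant values on different cells. Depth helps in another way: each layer multiplies the number of correct digits of an approximately constant signal by the width of the layer.

THEOREM 4.1. *(a) For all $l,r,s\ge1$,*
$$\tilde E_{n,l,s,\sin}=\mathcal O(n^{s/(rl)}).$$

*(b) Let $2<\gamma\le l$. Consider sine networks with $l$ hidden layers, at most $N$ neurons, and all weights and thresholds bounded in absolute value by $\exp(N^{\gamma-2})$. Their worst-case error of best approximation on $W_r^s$ lies between $c_1N^{-\gamma r/s}$ and $c_2N^{-\gamma r/s}$.*

THEOREM 4.2. *Let $\phi$ be nonconstant, periodic and $C^\infty$, and let $l\ge4$. For all $r,s\ge1$ and $\tau>0$,*
$$\tilde E_{n,l,s,\phi}=\mathcal O(n^{s/(r(l-1))+\tau}).$$

Table 1 collects the results.

**Table 1: The exponent for $l$ hidden layers and unrestricted weights**

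| Activation function | Exponent | Remarks |
|---|---|---|
| $x_+^k$ | at most $2$ | from [3] |
| Triangle wave | exactly $l$ | $r=1$, $l\ge\max(3,s)$ |
| Periodic spline, degree $k$ | exactly $2+k+\dots+k^{l-2}$ | $r\le k^{l-2}$, $l\ge\max(3,s)$ |
| Nonconstant, periodic, $C^\infty$ | at least $l-1$ | $l\ge4$ |
| $\sin x$ | at least $l$ | all $l,r,s$ |

Both proofs use the Fejér kernel
$$F_D(y):=D^{-2}\Big|\sum_{e=0}^{D-1}\exp(2\pi iey/D)\Big|^2 .$$
Its Fourier coefficients are nonnegative with sum 1, and $|F_D'|\le2\pi$. It equals 1 at multiples of $D$ and 0 at other integers. Moreover, $\sum_{b=0}^{D-1}F_D(y-b)=1$ for all real $y$.

*Proof of Theorem 4.1.*

**Gates.** We build networks from gates $v\cos u$, where $u$ and $v$ are signals of the preceding level. Copies, sines and cosines are special cases. Each gate is then replaced by the two neurons in $h^{-1}(\sin(u+hv)-\sin u)$.

Both expressions are bounded by $|v|$, and they differ by at most $hv^2/2$. Suppose the inputs, the weights and the number of gates are at most $A\ge2$. Then all signals of both networks, and the Lipschitz constants of the gates on the relevant range, are at most $A^c$. By induction on the layer, the outputs differ by at most $hA^c$. We thus get a sine network with weights at most $A^{c}$ and an additional error of at most $1/A$.

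**One or two layers.** After the usual periodic extension, $f$ is within $cM^{-r}$ of a trigonometric polynomial of order $M$. This settles $l=1$. The frequencies lie in a sumset $\mathcal A+\mathcal B$ with $|\mathcal A|,|\mathcal B|\le cM^{s/2}$. So the polynomial equals $\operatorname{Re}\sum_{\mathbf a\in\mathcal A}e^{i\mathbf a\cdot\mathbf x}P_{\mathbf a}(\mathbf x)$, where each $P_{\mathbf a}$ has its frequencies in $\mathcal B$. This takes $\mathcal O(M^{s/2})$ gates in two layers, which settles $l=2$.

**One table.** Now let $2<\gamma\le l$. Take a table of size $M$ with a $C^\infty$ atom, an integer $q\ge2$, and $0<\kappa<1$. Put
$$D:=\lceil M^{s/\gamma}\rceil,\qquad B:=\lceil D^{\gamma-2}\rceil\le D^{l-2},\qquad m:=\lceil lD\log_2q\rceil .$$
A partial Fourier sum $v$ of $\chi^\circ$, with $\mathcal O(q^\kappa)$ terms, is within $1/q$ of $\chi^\circ$. We compute it in layer 1 and copy it up to level $l-2$.

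We truncate the staircase of [19]. Let $A_m$ be the Taylor polynomial of degree $m$ of $\arcsin$, and put
$$S_m(y):=y-A_m(\sin2\pi y)/(2\pi).$$
The Taylor coefficients of $\arcsin$ are nonnegative, the first is 1, and their sum is $\pi/2$. Hence, for $j\in\mathbf Z$,
$$2\pi|S_m(y)-j|\le(2\pi|y-j|)^m\qquad\text{if } 2\pi|y-j|\le1.\tag{4.1}$$

Layer 1 computes $y_1:=\sum_\nu M^{\nu-1}S_{2m}(z_\nu)$. On the cell $\mathbf j$, with $K:=\sum_\nu M^{\nu-1}j_\nu$, we have
$$2\pi|y_1-K|\le M^s2^{-2m}\le2^{-m}.$$
Each of the layers $2,\dots,l-2$ applies $S_m$. By (4.1), the resulting signal $y$ of level $l-2$ satisfies
$$|y-K|\le2^{-m^{l-2}}\le q^{-2B}.\tag{4.2}$$

Write $K=b+Da+D^2t$ with $0\le a,b<D$ and $0\le t<B$. With $Y_t$ and $\lambda$ as in (2.4), Lemma 2.2 gives integers $0\le\theta_{a,b}<q^B$ such that
$$|\cos(2\pi\theta_{a,b}Y_t)-c_{\mathbf j}|\le2\pi/q$$
for every cell. By discrete Fourier inversion, there are $A_{b,e}$ with $|A_{b,e}|\le q^B$ and
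$$\sum_{e=0}^{D-1}A_{b,e}\exp(2\pi iea/D)=\theta_{a,b}\exp\big(i\lambda(1-a/D)\big),\qquad 0\le a<D.$$
Put
$$P_b(y):=4\pi\operatorname{Re}\sum_{e=0}^{D-1}A_{b,e}\exp\big(i(\lambda+2\pi e)(y-b)/D^2\big).$$
Then $P_b(b+Da+D^2t)=2\pi\theta_{a,b}Y_t$ and $|P_b'|\le8\pi^2q^B$.

The frequencies of $P_b$ and of $F_D(\cdot-b)$ do not depend on $b$. Therefore $4D$ gates in layer $l-1$ make all the functions $P_b(y)$ and $vF_D(y-b)$ into signals. With $D$ further gates, layer $l$ computes
$$v\sum_{b=0}^{D-1}F_D(y-b)\cos P_b(y).$$
The sum is bounded by 1 everywhere, and by (4.2) it is within $c/q$ of $c_{\mathbf j}$ on the cell $\mathbf j$. So the output is within $c/q$ of the table. We have used $\mathcal O(M^{s/\gamma}q^\kappa)$ gates. Since $\log M\le cB$, all weights are at most $q^{cB}$, also after the passage to sines.

**Summation.** Apply this to the tables of Lemma 2.1(a), with $q=2^{1+(r+1)(J-\mu)}$ at scale $\mu$ and with $\kappa(r+1)<s/\gamma$. Summing geometric series, we find that the total error is $\mathcal O(2^{-Jr})$ and the number of neurons is $\mathcal O(2^{Js/\gamma})$. The logarithm of the largest weight is at most
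$$c\max_{\mu\le J}\,(J-\mu+1)\,2^{\mu s(\gamma-2)/\gamma}\le c\,(2^{Js/\gamma})^{\gamma-2}.$$
Choose the largest $J$ with $c_32^{Js/\gamma}\le N$, where $c_3$ is sufficiently large. If there is none, use the zero network. This proves the upper bound in (b), and $\gamma=l$ gives (a).

**The lower bound in (b).** Put $A=\exp(N^{\gamma-2})$. After padding, the output depends on $\mathcal O(N^2)$ parameters in $[-A,A]$, with Lipschitz constant at most $(NA)^c$. If the functions (3.1) are approximated within $c_0M^{-r}/2$, their approximants are $c_0M^{-r}$-separated. Hence $2^{M^s}\le(NAM)^{cN^2}$. This fails when $M^s$ is a sufficiently large multiple of $N^\gamma$. ∎

*Proof of Theorem 4.2.* Scale $\phi$ so that the range of $\phi'$ contains $[-1,1]$. On compact sets, one layer approximates to any accuracy:

- a univariate polynomial of degree $m$, with $m+1$ neurons [13, Section 3];
- a product of $m$ signals, with $2^m$ neurons, by a difference of the form (3.3) at a point where $\phi^{(m)}\ne0$;
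- the function $v\phi'(u)$, with two neurons.

By uniform continuity we may treat these as exact gates. Take $\rho=1/100$ and a $C^\infty$ atom with nonzero integral, and put $D:=M^{s/(l-1)}$. By Lemma 2.1(b), with $q=n^2$, it suffices to approximate a table within $c/q$ using $\mathcal O(D(Mq)^\kappa)$ neurons, for every $\kappa>0$.

Let $e$ be a large fixed multiple of $l-1$, and choose $e$ distinct primes $p$ in $[M^{1/e},cM^{1/e}]$. The $se$ digits $j_\nu\bmod p$ determine $\mathbf j$. Divide them into three groups, the first two of size $se/(l-1)$. Read in mixed radix, the groups give integers $a,b\le cD$ and $t<B$, where $B\le cD^{l-3}$.

For each digit and each value $d$, layer 1 computes a *flag*: a signal with values in $[0,1]$ which, on the cells, is within $1/8$ of the indicator that the digit equals $d$. To obtain it, approximate $F_p(z_\nu-d)$ within $1/100$ by $\mathcal O(p)$ neurons, using (2.5), and apply $x\mapsto(x+0.01)/1.02$. Layer 1 also computes a signal $v$ within $1/(Dq)$ of $\chi^\circ$. By (2.5), this takes $\mathcal O((Mq)^\kappa)$ neurons.

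Each of the layers $2,\dots,l-2$ applies to every flag the polynomial
$$R_m(x):=\sum_{\nu>m}\binom{2m+1}\nu x^\nu(1-x)^{2m+1-\nu}.$$
It maps $[0,1]$ into itself, and satisfies $4R_m(x)\le(4x)^{m+1}$ and $R_m(1-x)=1-R_m(x)$. With $m=\lceil c_1D\log q\rceil$ and $c_1$ large, the error of the flags on the cells becomes at most $2^{-m^{l-3}}\le q^{-2B}/D$.

With exact flags, the indicator of each value of $a$ or $b$ is a product of boundedly many flags. Likewise $q^{-t-1}$ is a product of boundedly many linear forms in the flags, each with coefficients of absolute sum at most 2. Using these products with the actual flags, layer $l-1$ computes signals
$$\psi_{b'}\approx v\,\mathbf 1[b=b'],\qquad Z_{a'}\approx q^{-t-1}\mathbf 1[a=a'],$$
with errors $\mathcal O(q^{-2B}/D)$ on the cells. Also $|\psi_{b'}|\le|v|$ everywhere. The last layer computes
$$\sum_{b'}\psi_{b'}\,\phi'\Big(\sum_{a'}\theta_{a',b'}Z_{a'}\Big),$$
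where Lemma 2.2 is used to make $\phi'(\theta_{a,b}q^{-t-1})=c_{\mathbf j}+\mathcal O(1/q)$. The output is within $c/q$ of the table, both on and off the cells. The number of neurons is $\mathcal O((Mq)^\kappa+M^{2/e}D\log q)$, and we take $e\ge2/\kappa$. ∎

## 5 LOWER BOUNDS FOR THE SINE

It is natural to ask for an analogue of Theorem 3.1(a) for the sine. Even a very weak one would settle a central problem of algebraic complexity; see [4] for the terminology. Consider the polynomials
$$I_m:=\sum_{\epsilon\in\{0,1\}^m}\ \prod_aX_a^{\epsilon_a}\prod_{a\le b}A_{ab}^{\epsilon_a\epsilon_b}\tag{5.1}$$
in the variables $X_a$ and $A_{ab}$. Since $X^\epsilon=1+\epsilon(X-1)$ for $\epsilon\in\{0,1\}$, this family belongs to VNP.

THEOREM 5.1. *Suppose that for some $l\ge3$, $r,s\ge1$ and $\delta>0$ we have $\tilde E_{n,l,s,\sin}\ge n^\delta$ for infinitely many $n$. Then there is a $c>0$ such that, for infinitely many $m$, every arithmetic circuit over $\mathbf C$ computing $I_m$ has size at least $2^{cm}$. In particular, $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbf C$.*

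We use the following reduction to depth four [2, 17]. Let a polynomial of degree at most $d$ in $d$ variables have a circuit of size $S$, and let $1\le t\le d$. Then it is a sum of at most $(2dS)^{Cd/t}$ products, each having at most $Cd/t$ factors of degree at most $t$. Here $C$ is absolute. The idea of combining this reduction with substitutions of high powers of one variable is taken from Koiran [7].

*Proof.* Assume that $I_m$ has circuits of size $2^{o(m)}$. We show that, for every $\kappa>0$, three layers with $\mathcal O((Mq)^\kappa)$ sines approximate within $c/q$ any table of size $M$ with a $C^\infty$ atom. Lemma 2.1(a) then gives $\tilde E_{n,3,s,\sin}\le n^{o(1)}$. Further layers can copy the output to any accuracy, so this contradicts the hypothesis.

Let $L=2^d\ge2$, $g(z)=\sqrt L\,e^{-\pi Lz^2}$, and $x_\mu=\mu/L-1/2$ for $0\le\mu<L$. For $0\le\alpha<1$, Poisson summation gives
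$$
\begin{aligned}
V_\alpha(z)&:=\frac1L\sum_{\mu=0}^{L-1}\sum_{j\in\mathbf Z}e^{2\pi i\alpha j}g(z-j-x_\mu)\\
&=\frac1L\sum_{\mu=0}^{L-1}\sum_{\nu\in\mathbf Z}e^{-\pi(\alpha+\nu)^2/L}\,e^{2\pi i(\alpha+\nu)(z-x_\mu)}.
\end{aligned}\tag{5.2}
$$
The second line shows that $V_0=1+\mathcal O(e^{-\pi L})$. If $|z-j|\le1/4$, the terms of the first line belonging to integers other than $j$ contribute $\mathcal O(\sqrt L\,e^{-\pi L/16})$. Restricting the second line to $-L/2\le\nu<L/2$ changes it by $\mathcal O(e^{-\pi L/4})$. The restricted sum $\tilde V_\alpha$ therefore satisfies
$$|\tilde V_\alpha(z)-e^{2\pi i\alpha j}|\le ce^{-L/6},\qquad |z-j|\le1/4.\tag{5.3}$$

Write $\nu+L/2$ and $\mu$ in binary. The part of the exponent in (5.2) that does not involve $z$ is a quadratic polynomial in these $2d$ bits. Hence $\tilde V_\alpha(z)$ is a constant times $e^{2\pi i(\alpha-L/2)z}I_{2d}$, evaluated at constants $A_{ab}$ and at
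$$X_a=e^{2\pi i2^{a-1}z}\quad(a\le d),\qquad X_a=1\quad(a>d).$$
As a polynomial in $X_1,\dots,X_d$, this specialization has degree at most $d$ and a circuit of size $2^{o(d)}$, uniformly in $\alpha$.

Apply the reduction with $t=\lceil\eta d\rceil$, for a small fixed $\eta>0$. It writes $\tilde V_\alpha$ as a sum of $L^{o(1)}$ products of boundedly many factors. All factors lie in the span of a common set of at most $1+\binom{d+t}t$ exponentials with real frequencies. This number is $\mathcal O(L^{\eta'})$, where $\eta'\to0$ as $\eta\to0$.

Now let $L$ be the least power of 2 exceeding $6(M^s+1)\ln q$. With $\lambda$ from (2.4), let $\alpha_a$ be the fractional part of $\lambda M^{a-1}/(2\pi)$, and put
$$Y(\mathbf z):=2\operatorname{Re}\Big(e^{i\lambda}\prod_{a=1}^s\tilde V_{\alpha_a}(z_a)\Big).$$
By (5.3), on the cell $\mathbf j$ this is within $cq^{-M^s-1}$ of the number $Y_K$ in (2.4), where $K=\sum_a M^{a-1}j_a$.

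After expansion into real and imaginary parts, $Y$ is a sum of $L^{o(1)}$ products of boundedly many signals of a first layer with $\mathcal O(L^{\eta'})$ sines. As in the proof of Theorem 4.2, a second layer of $L^{o(1)}$ sines approximates $Y$ to any accuracy. With $\mathcal O(q^\kappa)$ more neurons, the same two layers provide a signal $v$ within $1/q$ of $\chi^\circ$.

By Lemma 2.2, there is an integer $0\le\theta<q^{M^s}$ for which $v\cos(2\pi\theta Y)$ is within $c/q$ of the table. This takes two neurons in the third layer. A sufficiently small $\eta$ gives the required count. ∎

## 6 CONCLUSIONS

For a periodic spline of degree $k$, with $l\ge\max(3,s)$ and $r\le k^{l-2}$, we have solved the complexity problem of [12] up to a factor $n^{o(1)}$ and without restricting the weights. The exponent is $2+k+\dots+k^{l-2}$. In this range, a smoother spline is provably better, and so is a deeper network. Outside the hypotheses of Theorem 3.1(b), we have proved the lower bound but have not determined the exponent.

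For the sine, $l$ hidden layers reduce the classical number of neurons to at most its $l$-th root. We have not shown that this is optimal for unrestricted weights. By Theorem 5.1, merely proving that the exponent is finite for some $l\ge3$ would prove Valiant's conjecture over $\mathbf C$.

## References

1. ADAMCZEWSKI, B. AND KONIECZNY, J., *Bracket words: a generalisation of Sturmian words arising from generalised polynomials*, Trans. Amer. Math. Soc., **376** (2023).
2. AGRAWAL, M. AND VINAY, V., *Arithmetic circuits: a chasm at depth four*, Proc. 49th FOCS (2008), 67-75.
3. BARTLETT, P. L., MAIOROV, V. AND MEIR, R., *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Computation, **10** (1998), 2159-2173.
4. BÜRGISSER, P., *Completeness and Reduction in Algebraic Complexity Theory*, Springer, 2000.
5. DeVORE, R., HOWARD, R. AND MICCHELLI, C. A., *Optimal nonlinear approximation*, Manuscripta Math., **63** (1989), 469-478.
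6. JIAO, Y. ET AL., *Deep neural networks with ReLU-sine-exponential activations break curse of dimensionality in approximation on Hölder class*, SIAM J. Math. Anal., **55** (2023).
7. KOIRAN, P., *Shallow circuits with high-powered inputs*, Innovations in Computer Science (2011).
8. KYRIAZIS, G. AND PETRUSHEV, P., *New bases for Triebel-Lizorkin and Besov spaces*, Trans. Amer. Math. Soc., **354** (2002), 749-776.
9. LIU, Y., WANG, Z., WU, L. AND ZHANG, S., *Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations*, arXiv:2602.19691.
10. LU, J., SHEN, Z., YANG, H. AND ZHANG, S., *Deep network approximation for smooth functions*, SIAM J. Math. Anal., **53** (2021), 5465-5506.
11. MAIOROV, V. AND PINKUS, A., *Lower bounds for approximation by MLP neural networks*, Neurocomputing, **25** (1999), 81-91.
12. MHASKAR, H. N. AND MICCHELLI, C. A., *How to choose an activation function*, Advances in Neural Information Processing Systems, **6** (1993).
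13. PINKUS, A., *Approximation theory of the MLP model in neural networks*, Acta Numerica, **8** (1999), 143-195.
14. SHEN, Z., YANG, H. AND ZHANG, S., *Deep network with approximation error being reciprocal of width to power of square root of depth*, Neural Computation, **33** (2021), 1005-1036.
15. SITZMANN, V. ET AL., *Implicit neural representations with periodic activation functions*, Advances in Neural Information Processing Systems, **33** (2020).
16. TAO, T., *An uncertainty principle for cyclic groups of prime order*, Math. Res. Lett., **12** (2005), 121-127.
17. TAVENAS, S., *Improved bounds for reduction to depth 4 and depth 3*, Information and Computation, **240** (2015), 2-11.
18. WARREN, H. E., *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., **133** (1968), 167-178.
19. YAROTSKY, D., *Elementary superexpressive activations*, Proc. ICML (2021); arXiv:2102.10911.
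20. YAROTSKY, D. AND ZHEVNERCHUK, A., *The phase diagram of approximation rates for deep neural networks*, Advances in Neural Information Processing Systems, **33** (2020); arXiv:1906.09477.
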